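# Sharp growth exponents for the relaxation of non-convex multiple integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open, and let $c|\xi|^p\le L(x,t,\xi)\le C(1+|t|^p+|\xi|^q)$ with $1\le p\le q<\infty$. Suppose that $L$ is a Carathéodory function, or a Borel function that is upper semicontinuous in $(x,t)$. We compare the problems

$$\inf\Big\{F(u)=\int_\Omega L(x,u,\nabla u)\,dx:\ u\in\varphi+W_0^{1,p}(\Omega,\mathbb R^m)\Big\},\tag{P}$$

$$\inf\Big\{QF(u)=\int_\Omega QL(x,u,\nabla u)\,dx:\ u\in\varphi+W_0^{1,p}(\Omega,\mathbb R^m)\Big\},\tag{QP}$$

where $QL$ is the quasiconvex envelope of $L$, that is, $L^{**}$ if $m=1$. The infima agree if $m=1$ and $1/p-1/q<1/(n-1)$. They also agree if $m\ge2$ and $q\le np/(n-1)$, with strict inequality when $(n,p)=(2,1)$. We leave open the vectorial case $(n,p,q)=(2,1,2)$. For all the remaining exponents we construct a smooth integrand and a boundary datum for which the infima differ. The same thresholds decide whether Sobolev minimizers of non-negative, possibly non-coercive, integrands must satisfy the Weierstrass condition.

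**Mathematics Subject Classification.** 49J45, 49K10.

## 1. Introduction

The equality of the values of (P) and (QP) is classical for Carathéodory integrands with $p=q$: see [8, 14] for scalar functions and [1, 7] for vector-valued ones. For autonomous problems in one independent variable no polynomial bound is needed. Mariconda and Treu [15] obtain $\inf F=\inf F^{**}$ for locally bounded Borel integrands that have conical growth and are continuous in the state variable only. Their Example 3.7 shows that this continuity cannot be dropped. There, a discontinuous term attracts the competitors to a level set, on which their derivative vanishes and cannot oscillate.

For multiple integrals with $p<q$, a common approach is to approximate by more regular functions. Bertin [3] and Bertin and Huguet [4] relax scalar problems on Lipschitz functions, without continuity in $\xi$. They reach the whole Sobolev space under assumptions that exclude the Lavrentiev phenomenon. Fonseca and Malý [11] and Bouchitté, Fonseca and Malý [5] study, for $q<np/(n-1)$, the envelope generated by functions in $W^{1,q}$. When $L$ depends on $x$, however, the Lavrentiev phenomenon can occur with $q$ arbitrarily close to $p$ [9], and regular functions then do not see the value of (P). Sychev [16] obtained relaxation without upper bounds for essentially scalar problems with $p>n$.

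We determine the exponents for which the two values agree for every integrand with the regularity and growth stated in the abstract, whether or not the Lavrentiev phenomenon occurs. The conditions are

$$\frac1p-\frac1q<\frac1{n-1}\quad\text{if } m=1,\qquad\qquad q\le\frac{np}{n-1}\quad\text{if } m\ge2 .$$

The only case we do not decide is $m\ge2$, $(n,p,q)=(2,1,2)$. Sufficiency is Theorem 3.3. Necessity is Theorem 4.1, where the integrands are of class $C^\infty$. The boundary datum in that theorem is zero, except in the scalar case with $1/p-1/q=1/(n-1)$, where it is unbounded.

The sufficiency proof rests on Theorem 3.1. It joins a Sobolev function to an affine one so that the gradient is in $L^q$ wherever the function has been changed. The counterexamples reproduce the mechanism of [15, Example 3.7] without any discontinuity. A network of thin tubes, too costly to cut, forces the competitors to vanish on a Cantor set of positive measure.

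In the last section we turn to the minimizers of (P). In the range of Theorem 3.3 they satisfy the Weierstrass condition, even without coercivity. In the range of Theorem 4.1, a global minimizer for a smooth non-negative integrand can violate the Legendre condition on a set of positive measure. In that range, the scalar endpoint excepted, we also find smooth coercive integrands whose relaxed functional has no integral representation.

Both thresholds are known from other questions. The scalar one governs local boundedness for convex integrands, where the endpoint is admissible, as shown by Hirsch and Schäffner [13]. We borrow from [13] the use of radial cut-offs together with the Sobolev inequality on spheres, and from [11] the extension from a well-chosen sphere. Cantor sets were used to produce singular minimizers and Lavrentiev gaps in [2, 12].

## 2. Notation and preliminary results

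Throughout, $n\ge2$, $m\ge1$, $1\le p\le q<\infty$, and $\Omega\subset\mathbb R^n$ is bounded and open. We write $B_r=B(0,r)$, and $\langle f\rangle_D$ for the mean of $f$ on $D$. We often use that two Sobolev functions have the same gradient a.e. on the set where they agree.

The integrand $L:\Omega\times\mathbb R^m\times\mathbb R^{m\times n}\to[0,\infty)$ is a Borel function. We shall use the following assumptions.

**Regularity assumption (RA).** Either $L(x,\cdot,\cdot)$ is continuous for a.e. $x$, or $L(\cdot,\cdot,\xi)$ is upper semicontinuous for every $\xi$.

**Upper growth assumption (UA).** $L(x,t,\xi)\le C_0(1+|t|^p+|\xi|^q)$.

**Coercivity assumption (CA).** $L(x,t,\xi)\ge c_0|\xi|^p$, with $c_0>0$.

**Exponent assumption (EA).** If $m=1$, then $1/p-1/q<1/(n-1)$. If $m\ge2$, then $q\le np/(n-1)$, with strict inequality when $(n,p)=(2,1)$.

Under (UA), Dacorogna's formula [7, Th. 6.9] gives, for every ball $B$,

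$$QL(x,t,\xi)=\inf\big\{\langle L(x,t,\xi+\nabla\zeta)\rangle_B:\ \zeta\in W_0^{1,\infty}(B,\mathbb R^m)\big\}.$$

This function is rank-one convex, hence continuous, in $\xi$. It inherits (CA) by Jensen's inequality.

Under (RA) and (UA), $QL(x,u,\nabla u)$ is measurable. In the first case of (RA), the infimum can be taken over a countable set that is dense in $W_0^{1,q}$. In the second, $QL$ is upper semicontinuous in $(x,t)$ by Fatou's lemma and continuous in $\xi$, hence Borel.

We need two elementary estimates. Let $T$ be the $\rho$-neighbourhood of a segment $[y,y']$. Sliding a ball along the segment gives, for $f\in W^{1,1}(T)$,

$$|\langle f\rangle_{B(y,\rho)}-\langle f\rangle_{B(y',\rho)}|\le|y-y'|\int_T|\nabla f|\,d\mu,\tag{2.1}$$

where $\mu$ is a probability measure with density at most $C\rho^{1-n}/|y-y'|$. Summing the Poincaré inequality over dyadic balls gives, for $1\le q_0<n$ and $\rho\le R$,

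$$|\langle f\rangle_{B(y,\rho)}-\langle f\rangle_{B(y,R)}|\le C\rho^{1-n/q_0}\|\nabla f\|_{L^{q_0}(B(y,R))}.\tag{2.2}$$

We say that an open set $D$ has Poincaré constant $P$ if $\langle|f-\langle f\rangle_D|\rangle_D\le P\langle|\nabla f|\rangle_D$ for all $f\in W^{1,1}(D)$.

**Lemma 2.1.** *Let $D$ have Poincaré constant $P$, and let $v\in W^{1,1}(D,\mathbb R^m)$, $c\in\mathbb R^m$, $\tau>0$. Assume that $|v-c|\le\tau$ on a subset of measure $\beta|D|>0$. Then there is $c'$ with $|c'-c|\le\tau$ such that*

$$\big\langle\min\{|v-c'|,\tau\}\big\rangle_D\le C\beta^{-1}P\,\big\langle|\nabla v|\,1_{\{|v-c|<2\tau\}}\big\rangle_D .$$

*Proof.* Put $f(t)=\min\{\tau,(2\tau-|t-c|)^+\}$ and $\Pi(t)=\big(f(t),f(t)(t-c)/\tau\big)$. The map $\Pi$ is $4$-Lipschitz and vanishes for $|t-c|\ge2\tau$. Moreover

$$3|\Pi(t)-\Pi(c')|\ge\min\{|t-c'|,\tau\}\qquad\text{whenever }|c'-c|\le\tau .$$

This is clear if $|t-c|\le\tau$ or $|t-c|\ge2\tau$. If $|t-c|=\tau+d$ with $0<d<\tau$, the first components differ by $d$ and the second ones by at least $|t-c'|-2d$.

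The Poincaré inequality bounds the mean of $|\Pi(v(x))-\Pi(v(x'))|$ on $D\times D$ by $CP\langle|\nabla v|1_{\{|v-c|<2\tau\}}\rangle_D$. By Fubini's theorem we can take $c'=v(x')$ for a suitable $x'$ in the given subset. $\square$

## 3. Relaxation

A function of finite energy need not be in $W^{1,q}$ on any ball, and an arbitrarily small change of its values can make the energy infinite. We therefore use modifications that, at each point, either leave the function unchanged or have a controlled gradient.

**Theorem 3.1.** *Assume (EA) and let $0<d<1/2$. For every $w\in W^{1,p}(B_1,\mathbb R^m)$ there is $z\in W^{1,p}(B_1,\mathbb R^m)$ such that $z=0$ on $B_{1-d}$, $z=w$ near $\partial B_1$, and*

$$\|z\|_{W^{1,p}(B_1)}+\|\nabla z\|_{L^q(\{z\ne w\})}\le C\|w\|_{W^{1,p}(B_1)},$$

*where $C$ depends only on $n,m,p,q,d$.*

*Proof.* By homogeneity, let $\|w\|_{W^{1,p}}=1$. By Fubini's theorem there is a set $I\subset(1-d,1-d/4)$ of measure $d/2$ such that $\|w\|_{W^{1,p}(\partial B_\rho)}\le C$ for $\rho\in I$.

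*The case $m=1$.* By (EA), $W^{1,p}(S^{n-1})\subset L^{\tilde q}(S^{n-1})$ for some finite $\tilde q>q$. Set $\beta=q/(\tilde q-q)$ and

$$g(y)=\Big(1-\frac{|I\cap(0,|y|)|}{|I|}\Big)^{-\beta}-1\in[0,\infty],\qquad z=\max\{-g,\min\{w,g\}\}.$$

We have $g=0$ on $B_{1-d}$ and $g=\infty$ near $\partial B_1$. Where $g$ is finite, $|\nabla g|=\beta|I|^{-1}(1+g)^{\tilde q/q}\,1_I(|y|)$. Hence

$$\int_{\{|w|>g\}}|\nabla g|^q\le C\int_I\int_{\partial B_\rho}(1+|w|)^{\tilde q}\,d\mathcal H^{n-1}\,d\rho\le C .$$

Replace $g$ by the Lipschitz function $\min\{g,j\}$ in the definition of $z$. The resulting functions are bounded by $|w|$, and their gradients by $|\nabla w|+|\nabla g|1_{\{|w|>g\}}\in L^p$. Letting $j\to\infty$ shows that $z\in W^{1,p}$. Since $|\nabla z|=|\nabla g|$ a.e. on $\{z\ne w\}=\{|w|>g\}$, the estimate follows.

*The case $m\ge2$.* Increasing $q$, we may assume that $q=np/(n-1)$, or that $1<q<2$ if $(n,p)=(2,1)$. Then

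$$W^{1,p}(S^{n-1})\subset W^{1-1/q,q}(S^{n-1}).$$

Indeed, in dimension $l$ the embedding $W^{1,p}\subset W^{\sigma,q}$, with $0<\sigma<1$, $q<\infty$ and $\sigma-l/q=1-l/p$, holds unless $l=p=1$; see [6]. If $(n,p)=(2,1)$, use $W^{1,1}\subset W^{2-2/q,1}\subset W^{1-1/q,q}$.

Choose $\rho\in I$ with $\rho>1-3d/4$. By the trace theorem there is $z\in W^{1,q}(B_\rho\setminus \overline B_{1-d})$, of norm at most $C$, with trace $w$ on $\partial B_\rho$ and trace $0$ on $\partial B_{1-d}$. Extend it by $0$ inside and by $w$ outside. $\square$

For $u\in W^{1,p}(\Omega,\mathbb R^m)$ we write $L_u(x)=L(x,u(x),\nabla u(x))$ and $e_u(x)=QL(x,u(x),\nabla u(x))$.

**Lemma 3.2.** *Assume (RA), (UA), (EA), and let $u\in W^{1,p}(\Omega,\mathbb R^m)$. For a.e. $x_0$, every $\varepsilon>0$ and every sufficiently small ball $B=B(x_0,r)$, there are $v\in u+W_0^{1,p}(B,\mathbb R^m)$ and a measurable set $D\subset B$ such that $v=u$ on $D$ and*

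$$|D|\le\varepsilon|B|,\qquad\int_{B\setminus D}L_v\le(e_u(x_0)+\varepsilon)|B|,\qquad\int_B|v-u|^p\le\varepsilon|B| .$$

*Proof.* Put $t_0=u(x_0)$ and $\xi_0=\nabla u(x_0)$. For a.e. $x_0$ the functions

$$w_r(y)=r^{-1}\big(u(x_0+ry)-t_0\big)-\xi_0y$$

tend to $0$ in $W^{1,p}(B_1)$; see [10]. In the first case of (RA) we also require that $x_0$ be a density point of a compact set $T\ni x_0$ such that $L$ is continuous on $T\times\mathbb R^m\times\mathbb R^{m\times n}$. By the Scorza-Dragoni theorem this excludes only a null set.

Fix $d$, and choose $\zeta\in W_0^{1,\infty}(B_{1-d},\mathbb R^m)$, extended by zero, with

$$\langle L(x_0,t_0,\xi_0+\nabla\zeta)\rangle_{B_{1-d}}\le e_u(x_0)+\varepsilon/2 .$$

Let $z_r$ correspond to $w_r$ in Theorem 3.1, and define

$$v(x_0+ry)=t_0+r\big(\xi_0y+\zeta(y)+z_r(y)\big).$$

Let $D$ be the image, under $y\mapsto x_0+ry$, of $\{y\in B_1\setminus B_{1-d}:z_r=w_r\}$. Then $v=u$ on $D$, $|D|\le nd|B|$, and $\langle|v-u|^p\rangle_B\to0$.

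On $B_{1-d}$ the rescaled gradient $\xi_0+\nabla\zeta(y)$ is bounded and does not depend on $r$. Hence

$$\limsup_{r\to0}\int_{B_{1-d}}L_v(x_0+ry)\,dy\le\int_{B_{1-d}}L(x_0,t_0,\xi_0+\nabla\zeta)\,dy .$$

In the first case of (RA) this follows from the choice of $T$. In the second it follows from Fatou's lemma; freezing the gradient in this way is the device of [15, Th. 3.6].

On the part of the annulus where $z_r\ne w_r$, (UA) and Theorem 3.1 bound the upper limit of the integral by $C(t_0,\xi_0)\,d$. It remains to choose $d$ small. $\square$

The set $D$ is small, but $L_u$ need not be integrable on it. We remove it by iteration.

**Theorem 3.3.** *Assume (RA), (UA), (CA) and (EA). For every $u\in W^{1,p}(\Omega,\mathbb R^m)$ with $QF(u)<\infty$ and every $\varepsilon>0$, there is $v\in u+W_0^{1,p}(\Omega,\mathbb R^m)$ such that*

$$\|v-u\|_{L^p}\le\varepsilon,\qquad F(v)\le QF(u)+\varepsilon .$$

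*In particular (P) and (QP) have the same value for every $\varphi\in W^{1,p}(\Omega,\mathbb R^m)$.*

*Proof.* Let $v\in W^{1,p}$ with $e_v\in L^1$, let $E\subset\Omega$ be measurable, and let $\eta>0$. We claim that there are $v'\in v+W_0^{1,p}$, an open set $U\subset\Omega$ and a measurable set $E'\supset E\setminus U$ with the following properties: $v'=v$ on $E'\cup(\Omega\setminus U)$, $\|v'-v\|_p^p\le\eta$, and

$$\int_{U\setminus E}(1+e_v)\le\eta,\qquad\int_{E'}(1+e_v)\le\eta,\qquad\int_{U\setminus E'}L_{v'}\le\int_Ee_v+\eta .\tag{3.1}$$

Choose $\tau>0$ so that the integral of $1+e_v$ is at most $\eta/2$ on sets of measure at most $\tau$. Choose an open set $O$ with $E\subset O\subset\Omega$ and $|O\setminus E|\le\tau$, and $\varepsilon'>0$ with $\varepsilon'|\Omega|\le\min\{\tau/2,\eta/4\}$.

Consider the balls $B=B(x_0,r)\subset O$ to which Lemma 3.2 applies with $\varepsilon'$, and for which $e_v(x_0)\le\langle e_v\rangle_B+\varepsilon'$. By Vitali's theorem, finitely many disjoint ones have a union $U$ with $|E\setminus U|\le\tau/2$. Modify $v$ in each of them, and let $E'$ be the union of $E\setminus U$ and of the corresponding sets $D$. Then $|E'|\le\tau$, and the claim follows.

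Start from $v_0=u$ and $E_0=\Omega$. Apply the claim to $(v_k,E_k)$ with $\eta_k=2^{-k}\eta$, obtaining $v_{k+1}$, $U_k$ and $E_{k+1}$. By (3.1), $e_{v_{k+1}}$ is integrable, so the process continues. Set

$$a_k=\int_{\Omega\setminus E_k}L_{v_k},\qquad b_k=\int_{E_k}e_{v_k}.$$

Then $a_0=0$, $b_0=QF(u)$, $a_{k+1}\le a_k+b_k+\eta_k$ and $b_{k+1}+|E_{k+1}|\le\eta_k$. Therefore $a_k\le QF(u)+4\eta$ for all $k$.

For $k\ge1$, (3.1) and (CA) give

$$|U_k|\le3\eta_k,\qquad c_0\int_{U_k}|\nabla v_k|^p\le3\eta_k,\qquad c_0\int_{U_k\setminus E_{k+1}}|\nabla v_{k+1}|^p\le3\eta_k .$$

Thus $(v_k)$ converges in $W^{1,p}$ to some $v\in u+W_0^{1,p}$, with $\|v-u\|_p\le C\eta^{1/p}$.

The sets $Z_k=\bigcup_{j\ge k}(E_j\cup U_j)$ decrease to a null set, and $v=v_k$ a.e. outside $Z_k$. Hence $\int_{\Omega\setminus Z_k}L_v\le a_k$. By monotone convergence, $F(v)\le QF(u)+4\eta$. Finally $QF\le F$, so the two infima agree. $\square$

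**Remark 3.4.** If in addition $m=1$, $p>1$ and $L$ is a Carathéodory function, then $F^{**}$ is sequentially weakly lower semicontinuous [8, Ch. VIII]. Theorem 3.3 then identifies it with the relaxed functional of $F$ on $\varphi+W_0^{1,p}(\Omega)$.

## 4. Failure of relaxation

**Theorem 4.1.** *Assume either $m=1$ and $1/p-1/q\ge1/(n-1)$, or $m\ge2$ and $q>np/(n-1)$. Let $\Omega\ne\emptyset$. There are a compact set $K\subset\Omega$ of positive measure, a function $u_*\in W^{1,p}(\Omega,\mathbb R^m)$ vanishing on $K$, and $L\in C^\infty(\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n})$ with $0\le L\le C(1+|\xi|^q)$, such that:*

i) *$QF(u_*)=0$, while $F(v)\ge F(u_*)=|K|$ for every $v\in u_*+W_0^{1,1}(\Omega,\mathbb R^m)$;*

ii) *the Hessian $D^2_\xi L(x,0,0)$ is negative definite for every $x\in K$;*

iii) *for small $\varepsilon>0$, the smooth integrand $L_\varepsilon=\varepsilon^{-1}L+(1+|\xi|^2)^{p/2}$, which satisfies (UA) and (CA), has $\inf F_\varepsilon>\inf QF_\varepsilon$ on $u_*+W_0^{1,p}(\Omega,\mathbb R^m)$.*

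*Unless $m=1$ and $1/p-1/q=1/(n-1)$, the function $u_*$ is bounded and belongs to $W_0^{1,p}$, and the inequality in* i) *holds for every $v\in W^{1,1}(\Omega,\mathbb R^m)$.*

Here is the idea. We build a function $u$ supported on thin tubes that accumulate on $K$. The integrand vanishes for large gradients near the graph of $u$, and grows like $|\xi|^q$ away from it. A competitor has to follow $u$ at the root of the network, and then along most of its branches. This makes it vanish on most of $K$. Its gradient is zero there, so it cannot exploit the non-convexity of $L(x,0,\cdot)$.

### 4.1. The network

After a translation and a dilation we may assume that $[0,2]^n\subset\Omega$. Start from $[0,2]$. From each interval of generation $k$, of length $2^{-k}(k+2)/(k+1)$, remove the central open gap of length

$$\gamma_k=\frac{2^{-k}}{(k+1)(k+2)} .$$

A *cube of generation $k$* is a product of $n$ intervals of generation $k$. Let $K_k$ be the union of these cubes and $K=\bigcap_kK_k$. Then $|K|=1$, and $|K\cap Q|=2^{-nk}$ for each cube $Q$ of generation $k$. For $x\in K$, let $Q_k(x)$ be the cube of generation $k$ that contains $x$. For $G\ge0$ we have

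$$\int_K\Big(\int_{Q_k(x)}G\Big)dx\le2^{-nk}\int_\Omega G .\tag{4.1}$$

For an interval $I$ of generation $k$, let $c^\pm(I)$ be its midpoint shifted by $\pm\gamma_k/4$. The closed intervals of radius $\gamma_k/8$ around the points $c^\pm(I)$, over all $I$ and both signs, are pairwise disjoint and lie in the gaps. Let $X^+$ (resp. $X^-$) be the set of points having at least $n-1$ coordinates in the intervals with sign $+$ (resp. $-$). Both sets miss $K$, and $X^+\cap X^-=\emptyset$ if $n\ge3$.

The *nodes* of $Q=I_1\times\dots\times I_n$ are $z_Q^\pm=(c^\pm(I_1),\dots,c^\pm(I_n))$. We abbreviate $z_k^\pm(x)=z^\pm_{Q_k(x)}$, and note that

$$B(z_k^\pm(x),\gamma_k/8)\subset X^\pm\cap Q_k(x).$$

Join $z_Q^\pm$ to the node of the same sign of each child of $Q$, changing one coordinate at a time. Let $\Gamma_k^\pm$ be the union of these paths for $Q$ of generation $k$.

Each segment of $\Gamma_k^\pm$ has $n-1$ fixed coordinates of the form $c^\pm(I)$, with $I$ of generation $k$ or $k+1$. Consequently, for $r\le\gamma_{k+1}/8$:

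- the closed $r$-neighbourhood of the paths issuing from $z_Q^\pm$ lies in $Q\cap X^\pm$ and misses $K_{k+2}$;
- the $r$-neighbourhood of $\Gamma_k^\pm$ has measure at most $C2^{(n-1)k}r^{n-1}$.

**Lemma 4.2.** *Let $s>1$ with $q>n(s-1)/s$, and let $\rho_k=c\,2^{-sk}\le\gamma_k/8$. Let $v\in W^{1,1}(\Omega,\mathbb R^m)$, and let $N\subset\Omega$ be measurable with $\int_N|\nabla v|^q<\infty$. For a.e. $x\in K$,*

$$\int_{N\cap Q_k(x)}|\nabla v|^q=O(2^{-nk}),\tag{4.2}$$

*and the following holds for either sign and every $\tau>0$. If, for all large $k$,*

$$B(z_k^\pm(x),\gamma_k/8)\cap\{|v-v(x)|<\tau\}\subset N,$$

*then the proportion of $B(z_k^\pm(x),\rho_k)$ on which $|v-v(x)|\ge\tau$ tends to zero.*

*Proof.* At a.e. $x$, (4.2) holds by Lebesgue's theorem, and $\int_{Q_k(x)}|v-v(x)|=O(2^{-(n+1)k})$ by $L^1$-differentiability [10].

Put $f=\min\{|v-v(x)|,\tau\}$. Its mean on $B(z_k^\pm(x),\gamma_k/8)$ is $O(\gamma_k^{-n}2^{-(n+1)k})$, which tends to zero. Choose $q_0\in[1,q]$ with $n(s-1)/s<q_0<n$. By the assumed inclusion and (4.2), the integral of $|\nabla f|^{q_0}$ on the same ball is $O(2^{-nk})$. Since $\rho_k^{q_0-n}2^{-nk}\to0$, (2.2) shows that the mean of $f$ on $B(z_k^\pm(x),\rho_k)$ tends to zero. $\square$

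### 4.2. Reduction to a rigidity estimate

Fix a smooth radial function $\Phi\ge0$ on $\mathbb R^{m\times n}$, with $\Phi=0$ for $|\xi|\le1$ and $\Phi=|\xi|^q$ for $|\xi|\ge2$.

**Proposition 4.3.** *Under the assumptions of Theorem 4.1 there are a compactly supported $u\in W^{1,p}(\mathbb R^n,\mathbb R^m)$, a continuous function $\delta:\mathbb R^n\setminus K\to(0,1]$, a compact set $B_*\subset\Omega\setminus K$, and $\Lambda>0$ with the following properties.*

a) *$u=0$ on $K$. Outside $K$, $u$ is continuous (with values in $[-\infty,\infty]$ if $m=1$), and it is finite and $C^1$ near almost every point.*

b) *For $v\in u+W_0^{1,1}(\Omega,\mathbb R^m)$ set*

$$N=K\cup\{x\in\Omega\setminus K:|v-u|\ge\delta\},\qquad G=\Phi(\nabla v)1_N,\qquad J(v)=\int_\Omega G+|N\cap B_*| .$$

*Then $|\{x\in K:v(x)\ne0\}|\le\Lambda J(v)$.*

*Except at the scalar endpoint, $u$ is bounded and supported in $[0,2]^n$, and* b) *holds for every $v\in W^{1,1}(\Omega,\mathbb R^m)$.*

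*Proof of Theorem 4.1, assuming Proposition 4.3.* The measure of $\{0<\operatorname{dist}(\cdot,K)<d\}$ tends to zero with $d$. Hence there is a continuous function $\lambda\ge1$ on $\mathbb R^n\setminus K$ that tends to $\infty$ at $K$ and belongs to $L^p(\Omega\setminus K)$.

We first make the gradient of $u$ large outside $K$. Let $U$ be the open set of points of $\Omega\setminus K$ near which $u$ is $C^1$ and $|\nabla u|<\lambda$. Cover almost all of $U$ by disjoint balls $B(x_i,r_i)\subset U$, so small that on each of them

$$\tfrac12\lambda(x_i)\le\lambda\le\tfrac32\lambda(x_i),\qquad3\lambda(x_i)r_i\le\delta/2 .$$

Add $\sum_i3\lambda(x_i)(r_i-|x-x_i|)^+$ to the first component of $u$, and call the result $u_*$. The series converges in $W_0^{1,p}(\Omega)$. We have $u_*=0$ on $K$, and

$$|u_*-u|\le\delta/2,\qquad|\nabla u_*|\ge\lambda\qquad\text{a.e. in }\Omega\setminus K.\tag{4.3}$$

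By a) and the choice of $\lambda$, the following sets are closed:

$$Y=\{(x,t):x\in K\text{ or }|t-u(x)|\ge\delta(x)\},\qquad Y'=\{(x,t):x\in K\text{ or }|t-u(x)|\le\delta(x)/2\},$$

$$Z=\{(x,t,\xi):x\notin K,\ |t-u(x)|\le\delta(x)/2,\ |\xi|\ge\lambda(x)\}.$$

Disjoint closed sets can be separated by smooth functions. So there are smooth functions $\theta(x,t,\xi)$, $\kappa(x,t)$ and $b(\xi)$, with values in $[0,1]$, such that:

- $\theta=1$ on $Y\times\mathbb R^{m\times n}$ and $\theta=0$ on $Z$;
- $\kappa=1$ on $Y\cap(B_*\times\mathbb R^m)$ and $\kappa=0$ on $Y'$;
- $b=1-|\xi|^2$ near $0$, and $b=0$ for $|\xi|\ge1$.

Define

$$L(x,t,\xi)=\Lambda\big(\theta(x,t,\xi)\Phi(\xi)+\kappa(x,t)\big)+b(\xi).$$

For $x\in K$ we have $L(x,0,\xi)=\Lambda\Phi(\xi)+b(\xi)$, which proves ii). This function vanishes at $\pm e$, where $e=e_1\otimes e_1$, so $QL(x,0,0)=0$. By (4.3), $L_{u_*}=0$ a.e. outside $K$. Hence $F(u_*)=|K|$ and $QF(u_*)=0$.

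For any competitor $v$ we have $\nabla v=0$ a.e. on $\{v=0\}$. Therefore b) gives

$$F(v)\ge\Lambda J(v)+|K\cap\{v=0\}|\ge|K|,$$

and i) follows. Finally $\inf F_\varepsilon\ge|K|/\varepsilon$, whereas lamination between $\pm e$ on $K$ gives

$$QF_\varepsilon(u_*)\le C_1:=2^{p/2}|K|+\int_{\Omega\setminus K}(1+|\nabla u_*|^2)^{p/2}.\tag{4.4}$$

This proves iii). $\square$

It remains to prove Proposition 4.3. We may always assume $J(v)<\infty$, so that $\int_N|\nabla v|^q<\infty$. We put $\psi(d)=\min\{1,(2-d)^+\}$. The functions $u$ below are built from distances to finite unions of segments. These distances, and finite maxima of piecewise affine functions of them, are semialgebraic. They are therefore $C^1$ outside a closed null set, which gives the last assertion of a).

### 4.3. The scalar case

Here $n\ge3$ and $p<n-1$. Set

$$s_0=\frac{n-1}{n-1-p},\qquad p^*=\frac{p(n-1)}{n-1-p}=(s_0-1)(n-1).$$

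The assumption reads $q\ge p^*$. Since $s_0>n/(n-1)$, we have $n(s-1)/s<(s-1)(n-1)$ for all $s\ge s_0$. We can thus choose $s>s_0$ with $q>n(s-1)/s$, and, if $q>p^*$, also with $q>(s-1)(n-1)$.

Let $\rho_k=c2^{-sk}$, with $c$ so small that $2\rho_k\le\gamma_{k+1}/8$ for all $k$. Since $s>s_0$,

$$\sum_k2^{(n-1)k}\rho_k^{n-1-p}<\infty .\tag{4.5}$$

We take $\delta=\min\{1,\operatorname{dist}(\cdot,K)\}$ and $u=u^+-u^-$, where $u^\pm\ge0$ vanishes outside $X^\pm$. It will be enough to prove the following at the relevant points $x\in K$.

$(*)$ *For both signs and all large $k$, $\pm v>0$ on at least half of $B(z_k^\pm(x),\rho_k)$.*

Indeed, let $x$ satisfy $(*)$ and the conclusion of Lemma 4.2, and suppose that $v(x)=2\tau>0$. On $B(z_k^-(x),\gamma_k/8)$ we have $u\le0$, and $\delta<\tau$ for large $k$. So the points of this ball where $|v-v(x)|<\tau$ belong to $N$. By the lemma, $v>0$ on most of $B(z_k^-(x),\rho_k)$, contrary to $(*)$. The case $v(x)<0$ is symmetric. Thus $v(x)=0$.

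*Proof of Proposition 4.3 for $m=1$ and $q>p^*$.* For a constant $H$ to be chosen, let

$$u^\pm=(H+1)\sup_k\psi\big(\operatorname{dist}(\cdot,\Gamma_k^\pm)/\rho_k\big).$$

The supremum is locally finite outside $K$, and $u\in W^{1,p}$ by (4.5). Let $B_*$ be the union of the closed balls of radius $\rho_0$ around the two nodes of generation $0$.

Fix a sign, and put

$$f=\min\{(\pm v)^+,H\},\qquad a_k(x)=\langle f\rangle_{B(z_k^\pm(x),\rho_k)} .$$

Within distance $\rho_k$ of $\Gamma_k^\pm$ we have $\pm u=H+1$, so the points where $0<\pm v<H$ belong to $N$. On that neighbourhood, therefore, $|\nabla f|\le M+M^{1-q}G$ for every $M\ge2$.

Take $M=M_k=2+2^k(k+1)^{-2}$. Apply (2.1) on the $n$ segments from $z_k^\pm(x)$ to $z_{k+1}^\pm(x)$, and then the Poincaré inequality to pass from the radius $\rho_k$ to $\rho_{k+1}$. This gives

$$|a_{k+1}(x)-a_k(x)|\le C_2\,2^{-k}M_k+C_2\,\rho_k^{1-n}M_k^{1-q}\int_{Q_k(x)}G,$$

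with $C_2$ independent of $H$. Choose $H=4C_2\sum_k2^{-k}M_k$.

On the ball defining $a_0$ we have $f=H$ outside $N$, so $H-a_0\le C|N\cap B_*|$. Hence $H-a_k(x)\le H/4+\Psi(x)$ for all $k$, where

$$\Psi(x)=C|N\cap B_*|+C_2\sum_k\rho_k^{1-n}M_k^{1-q}\int_{Q_k(x)}G .$$

Since $q>(s-1)(n-1)$, the series $\sum_k\rho_k^{1-n}M_k^{1-q}2^{-nk}$ converges. By (4.1), $\int_K\Psi\le CJ(v)$. So, outside a subset of $K$ of measure at most $CJ(v)$, we have $a_k(x)\ge H/2$ for all $k$ and both signs. This implies $(*)$. $\square$

At the endpoint this series diverges. We use instead tubes whose height doubles very rapidly as one moves towards the root.

*Proof of Proposition 4.3 for $m=1$ and $q=p^*$.* Put $\alpha=q/(n-1)$, so that $\alpha(n-1-p)=p$. Take $B_*=\emptyset$. Attach to each node of generation $0$ a segment parallel to $e_1$, ending at distance more than $1$ from $\Omega$. Its $2\rho_0$-neighbourhood lies in $X^\pm$. Let $\Gamma^\pm$ be the whole network of sign $\pm$.

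Fix a sign and a cube $Q$ of generation $k\ge1$. The path from $z_Q^\pm$ through the nodes of its ancestors to the exterior end point has $nk+1$ segments. Run through it in unit time, affinely on each segment and spending the same time on each. The speed is bounded by a number $V_k$ independent of $Q$.

Choose multiples $\nu_k$ of $nk+1$ so large that

$$(V_k/\nu_k)^{1-1/q}\rho_k^{-1/\alpha}\to0,\qquad2^{-\alpha(1-1/q)\nu_k/(nk+1)}\rho_k^{1-n/q}\to0,\qquad\nu_k\to\infty .\tag{4.6}$$

Let $y_j=y_j(Q)$ be the position at time $j/\nu_k$, and let $\sigma_j=2^{-\alpha j}\rho_k$. Define

$$u_k^\pm=\max_{Q}\ \max_{0\le j<\nu_k}2^{j+2}\,\psi\big(\operatorname{dist}(\cdot,[y_j,y_{j+1}])/\sigma_j\big),\qquad u^\pm=\sup_{k\ge1}u_k^\pm ,$$

where $Q$ runs over the cubes of generation $k$.

A term whose segment has length $\ell$ contributes to $\int|\nabla u_k^\pm|^p$ at most

$$C2^{jp}\sigma_j^{n-1-p}(\ell+\sigma_j)=C\rho_k^{n-1-p}(\ell+\sigma_j).$$

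Cubes with a common ancestor give identical terms on the common part of their paths. The distinct terms therefore have total length at most $C2^{(n-1)k}$, and there are at most $2^{nk}$ of them for each $j$. Thus

$$\int|\nabla u_k^\pm|^p\le C\rho_k^{n-1-p}\big(2^{(n-1)k}+2^{nk}\rho_k\big)\le C2^{(n-1)k}\rho_k^{n-1-p},$$

and $u\in W^{1,p}(\mathbb R^n)$ by (4.5).

Outside the closed set $K\cup\Gamma^+\cup\Gamma^-$ the suprema are locally finite. At each point of $\Gamma^\pm$ we have $u_k^\pm\to\infty$, so the lower semicontinuous function $u^\pm$ is continuous there, with value $\infty$. This proves a).

Extend $v$ by $u$ outside $\Omega$, and put $\tilde G=|\nabla v|^q1_N\in L^1$. Fix $x\in K$ satisfying (4.2), a sign, and $Q=Q_k(x)$. Set

$$f_j=\min\{1,(\pm2^{-j}v-1)^+\},\qquad A_j=\langle f_j\rangle_{B(y_j,\sigma_j)},\qquad A_j'=\langle f_j\rangle_{B(y_{j+1},\sigma_j)} .$$

Within distance $\sigma_j$ of $[y_j,y_{j+1}]$ we have $\pm u\ge2^{j+2}$, and so $|\nabla f_j|^q\le2^{-jq}\tilde G$ there. By (2.1), Hölder's inequality and (4.6),

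$$|A_j-A_j'|\le C(V_k/\nu_k)^{1-1/q}\rho_k^{-1/\alpha}\|\tilde G\|_1^{1/q}\le\tfrac14\tag{4.7}$$

for all $j$, when $k$ is large.

Suppose that $j\ge1$ and $A_j\ge1/2$. Then $f_{j-1}=1$ on half of $B(y_j,\sigma_j)$, which is a fixed proportion of $B(y_j,\sigma_{j-1})$. The Poincaré inequality on the latter ball yields

$$1-A'_{j-1}\le C\,2^{-j\alpha(1-1/q)}\Big(\rho_k^{q-n}\int_{B(y_j,\sigma_{j-1})}\tilde G\Big)^{1/q}.\tag{4.8}$$

For large $k$ the right-hand side is at most $1/4$ for every $j$. If $j>\nu_k/(nk+1)$, this follows from (4.6). Otherwise the ball lies in $Q_{k-1}(x)$, and it follows from (4.2) and $\rho_k^{q-n}2^{-nk}\to0$.

Near the exterior end point $v=u$, so $A'_{\nu_k-1}=1$. Using (4.7) and (4.8) alternately, we descend to $A_0\ge1/2$. Thus $(*)$ holds, and $v=0$ a.e. on $K$ whenever $J(v)<\infty$. $\square$

### 4.4. The vectorial case

A scalar function can be cut along a level set, as in the proof of Theorem 3.1. We prevent this by letting two components oscillate in two different directions. Only the network with sign $+$ is used, and we drop the sign.

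*Proof of Proposition 4.3 for $m\ge2$.* Since $q>np/(n-1)$, we can choose $s$ with

$$1+\frac p{n-1}<s<1+\frac qn .\tag{4.9}$$

Let $r_k=c2^{-sk}$, with $2r_k\le\gamma_{k+1}/8$ for all $k$. Put $\rho_k=\mu r_k$ and $h_k=H2^k\rho_k$, where a small $\mu$ and then a large $H$ will be chosen. Define

$$\chi_k=\psi\big(\operatorname{dist}(\cdot,\Gamma_k)/r_k\big),\qquad u=\sum_kh_k\chi_k\,\big(\sin(x_1/\rho_k),\ \sin(x_2/\rho_k),\ 0,\dots,0\big).$$

Only consecutive terms overlap. The gradient of the $k$-th term is $O(2^k)$, on a set of measure $O(2^{(n-1)(1-s)k})$. So $u\in W^{1,p}$ by (4.9), and a) holds. Moreover $|u|\le Ch_k$ on $K_k$, and $h_k$ decreases to zero.

*Step 1: slabs.* Let $R=2^{s+2}$. For $y\in\Gamma_k$ let $P_k(y)=y+R\rho_k(-1,1)^n$. We require $R\sqrt n\,\mu\le1$, so that $\chi_k=1$ on $P_k(y)$. Given $\varepsilon\in(0,1)$ and $i\in\{1,2\}$, an *$i$-slab* of $P_k(y)$ is a set

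$$\{x\in P_k(y):|x_i-y_i-\sigma\rho_k|<\varepsilon\rho_k\},\qquad|\sigma|\le1 .$$

We claim that $\varepsilon$ and $\mu$ can be chosen, independently of $H$, so that the following holds.

(S) *For all $k$, $y\in\Gamma_k$, $c\in\mathbb R^m$ and $i\in\{1,2\}$, there is an $i$-slab of $P_k(y)$ on which $|u_i-c_i|\ge4\varepsilon h_k$.*

On $P_k(y)$ the functions $\chi_{k\pm1}$ vary by $O(\mu)$. In the variable $\sigma=(x_i-y_i)/\rho_k$, the function $u_i/h_k$ therefore differs by $O(\mu)$ from one of the form

$$\sum_{j=-1}^1a_j\sin(2^{sj}\sigma+\vartheta_j),\qquad a_0=1,\quad0\le a_{\pm1}\le2^s .$$

These functions are uniformly Lipschitz. They form a compact family, and none is constant on $[-1,1]$. Their oscillation on $[-1,1]$ is thus bounded below by a positive number depending only on $s$. The claim follows.

Let $B_*$ be the closure of $P_0(z_0)$, where $z_0$ is the node of generation $0$. Once $H$ is fixed, we take $\delta=\min\{1,c_*\operatorname{dist}(\cdot,K)^s\}$, with $c_*$ so small that $\delta\le\varepsilon h_{k+1}$ on $K_k\setminus K$ for every $k$.

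Call a pair $(k,y)$, with $y\in\Gamma_k$, *flat* if there are $c\in\mathbb R^m$ and a $1$-slab $S$ of $P_k(y)$ such that

$$|u_1-c_1|\ge3\varepsilon h_k\ \text{ on }S,\qquad|v-c|\le\varepsilon h_k\ \text{ on at least half of }S .$$

If $(0,z_0)$ is flat, then half of a slab lies in $N\cap B_*$. In that case $J(v)$ is bounded below by a positive constant, and b) holds for large $\Lambda$. We assume from now on that $(0,z_0)$ is not flat.

*Step 2: flatness propagates to the root.* Call $x\in K$ *good* if

$$\int_{Q_k(x)}G\le2^{qk}\rho_k^n\qquad\text{for all }k .$$

By (4.1) and (4.9), the other points of $K$ have measure at most

$$\sum_k2^{-(n+q)k}\rho_k^{-n}\int_\Omega G\le CJ(v).$$

Let $x$ be good, and let $k'\in\{k-1,k\}$. Let $y$ lie on the path from $z_k(x)$ to $z_{k+1}(x)$, let $y'$ lie on the path from $z_{k'}(x)$ to $z_{k'+1}(x)$, and assume $|y-y'|\le\rho_k$. We show that if $(k,y)$ is flat, with data $c$ and $S$, then $(k',y')$ is flat.

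For this $c$, (S) provides a $2$-slab $S''$ of $P_k(y)$ and a $1$-slab $S'$ of $P_{k'}(y')$. By the choice of $R$, both $S\cap S''$ and $S''\cap S'$ contain a cube of side $\varepsilon\rho_k$. Hence

$$D=S\cup S''\cup S'\subset Q_{k'}(x)$$

has Poincaré constant at most $C\rho_k$, and each of the three slabs occupies at least a fixed proportion of $D$. These constants do not depend on $H$.

Put $\tau=\varepsilon h_k$. On $D$ we have $|u-c|\ge3\tau$ and $\delta\le\tau$, so $D\cap\{|v-c|<2\tau\}\subset N$. Also $|\nabla v|1_N\le2+G^{1/q}$. Lemma 2.1 gives $c'$ with $|c'-c|\le\tau$ and

$$\big\langle\min\{|v-c'|,\tau\}\big\rangle_D\le C\rho_k\big(2+\langle G\rangle_D^{1/q}\big)\le C2^k\rho_k=\frac{C\tau}{\varepsilon H}.$$

Fix $H$ so large that this forces $|v-c'|\le\tau\le\varepsilon h_{k'}$ on at least half of $S'$. On $S'$ we also have $|u_1-c_1'|\ge4\varepsilon h_{k'}-\tau\ge3\varepsilon h_{k'}$. Thus $(k',y')$ is flat.

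Any pair $(k,z_k(x))$ is joined to $(0,z_0)$ by finitely many such moves. So none of these pairs is flat when $x$ is good.

*Step 3: conclusion.* Let $x$ be a good point at which Lemma 4.2 holds for the radii $R\sqrt n\,\rho_k$. The lemma applies because $q>n(s-1)$. Suppose that $|v(x)|=4\tau>0$.

For large $k$ we have $|u|+\delta\le\tau$ on $Q_k(x)\setminus K$, so $Q_k(x)\cap\{|v-v(x)|<2\tau\}\subset N$. By Lemma 4.2, $|v-v(x)|\le\tau$ on at least half of the ball

$$D=B(z_k(x),R\sqrt n\,\rho_k)\supset P_k(z_k(x)).$$

By Lemma 2.1, (4.2) and (4.9), there is $c'$, depending on $k$, with

$$\big\langle\min\{|v-c'|,\tau\}\big\rangle_D=O\big(\rho_k(2^{-nk}\rho_k^{-n})^{1/q}\big)=o(h_k).$$

Hence the proportion of $D$ on which $|v-c'|>\varepsilon h_k$ tends to zero. Taking the $1$-slab that (S) associates with $c'$, we see that $(k,z_k(x))$ is flat for large $k$. This contradicts Step 2. Therefore $v=0$ at almost every good point, and b) is proved. $\square$

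## 5. The minimizers of (P) and the relaxed functional

A function $u$ satisfies the *Weierstrass condition* if $L(x,u,\nabla u)=QL(x,u,\nabla u)$ a.e. For smooth $L$ this implies the Legendre condition if $m=1$, and the Legendre–Hadamard condition if $m\ge2$.

**Theorem 5.1.** *Assume (RA), (UA) and (EA). Then every minimizer of (P) with finite energy satisfies the Weierstrass condition.*

*For the exponents of Theorem 4.1, on the other hand, there are a smooth non-negative integrand satisfying (UA) and a minimizer of (P) with finite energy that violates the Weierstrass and Legendre–Hadamard conditions on a set of positive measure.*

*Proof.* Let $u$ be a minimizer with finite energy, and let $x_0$ be a Lebesgue point of $L_u$ at which Lemma 3.2 holds. Comparing $u$ with the function $v$ of that lemma gives

$$\int_{B\setminus D}L_u\le(e_u(x_0)+\varepsilon)|B| .$$

Divide by $|B|$ and let the radius tend to zero. We obtain $(1-\varepsilon)L_u(x_0)\le e_u(x_0)+\varepsilon$ for every $\varepsilon>0$, which proves the first assertion. The second is Theorem 4.1 i) and ii). $\square$

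When $QL$ fails to describe the relaxation, one may ask whether another integrand does. For open sets $A\subset\Omega$ let

$$\overline F(v,A)=\inf\Big\{\liminf_j\int_AL(x,v_j,\nabla v_j)\,dx:\ v_j\in W^{1,1}(A,\mathbb R^m),\ v_j\to v\text{ in }L^1(A)\Big\}.$$

**Theorem 5.2.** *Assume either $m=1$ and $1/p-1/q>1/(n-1)$, or $m\ge2$ and $q>np/(n-1)$. There is a smooth integrand satisfying (UA) and (CA) for which no Borel function $g\ge0$ satisfies*

$$\overline F(v,A)=\int_Ag(x,v,\nabla v)\,dx$$

*for all bounded $v\in W_0^{1,p}(\Omega,\mathbb R^m)$ and all open $A\subset\Omega$.*

*Proof.* We keep the normalization of Section 4. Take the integrand $L_\varepsilon$ of Theorem 4.1, with $|K|/\varepsilon>C_1$ and $C_1$ as in (4.4). By the last assertion of that theorem, $\overline F(u_*,\Omega)\ge|K|/\varepsilon$.

Suppose that $g$ exists. Testing with the constant sequence $u_*$ on all open sets gives

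$$g(x,u_*,\nabla u_*)\le L_\varepsilon(x,u_*,\nabla u_*)\qquad\text{a.e.}$$

Testing $v=0$ with saw-tooth functions whose gradients are $\pm e$ gives

$$g(x,0,0)\le\tfrac12\big(L_\varepsilon(x,0,e)+L_\varepsilon(x,0,-e)\big)\qquad\text{a.e.},$$

and the right-hand side equals $2^{p/2}$ on $K$. Using the first bound outside $K$ and the second on $K$, we get $\overline F(u_*,\Omega)\le C_1$, a contradiction. $\square$
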